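# On the Place of Block Cosine Coders Between Linear and Wavelet Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cohen, Daubechies, Guleryuz, and Orchard placed JPEG-type coders loosely between linear approximation and nonlinear wavelet approximation. We determine where these coders stand, in a continuous model with a single block size chosen as a function of the rate. For functions of $d$ variables that are Lipschitz on either side of a $C^2$ edge, a block cosine coder achieves distortion $O(R^{-2/d}(\log R)^{4(d-1)/d})$ with $R$ bits. No coder has a better exponent on this class. The exponent equals that of isotropic wavelets for $d=2$ and is strictly better for $d\ge3$. For $d=2$, the logarithmic factor is exact among block cosine coders that spend at least one bit per nonzero symbol. For periodic functions, a lapped cosine transform removes it in every dimension. On bounded planar images of bounded variation, the best worst-case squared error with $N$ nonzero symbols has order $N^{-2/3}$, or $N^{-3/4}$ with DC prediction. On the one-dimensional piecewise-smooth process with nonconstant pieces, the best mean-square error has order $N^{-2}$.**

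***Index Terms*—Block transforms, bounded variation, discrete cosine transform, nonlinear approximation, rate-distortion, wavelets.**

## I. Introduction

Two benchmarks organize the theory of transform coding. A global cosine basis spreads an edge over all frequencies, and $N$ terms approximate a piecewise-smooth image with squared error of order $N^{-1/2}$. A wavelet basis localizes the edge, and $N$ well-chosen terms give $N^{-1}$. Cohen, Daubechies, Guleryuz, and Orchard [1] showed how to convert such wavelet estimates into bounds on the distortion $D$ in terms of the number $R$ of bits, including the bits spent on addresses.

Coders such as JPEG [2] fit neither benchmark. They cut the image into equal blocks, apply a discrete cosine transform (DCT) to each block, and predict each mean (DC) coefficient from the preceding one. The closing discussion of [1] considers two ways of extending such a coder to high resolution: fixing the blocks in the scene, or fixing their size in pixels. It concludes, without an estimate, that block coders lie somewhere between the two benchmarks. Experiments put them close to wavelets [3].

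We ask what a block coder achieves when *its block size follows the bit budget*. The table gives the exponent $\beta$ in the squared error $N^{-\beta}$, up to logarithmic factors. PSM is the piecewise-smooth model of [1], here with nonconstant pieces of smoothness $r\ge1$. The last two columns concern Lipschitz pieces separated by a $C^2$ edge. The first and last rows are known [1], [4], [5].

| | PSM | Bounded BV, $d=2$ | Edges, $d=2$ | Edges, $d\ge3$ |
|---|---|---|---|---|
| One global block | $1$ | $1/2$ | $1/2$ | $1/d$ |
| Tuned block size | $2$ | $2/3$ | $1$ | $2/d$ |
| Tuned size, DC prediction | $2$ | $3/4$ | $1$ | $2/d$ |
| Isotropic wavelets | $\ge2r$ | $1$ | $1$ | $1/(d-1)$ |

The first two columns make the assessment of [1] precise. The last two show that block coders need not lie in between: they tie with wavelets on images, and they overtake them on volumes.

Let us describe the reason informally. With $M$ blocks per direction, a $C^2$ edge is flat to within $M^{-2}$ in each block. The spectrum of a flat edge concentrates near a line, so about $M$ cosine coefficients resolve it to that accuracy, *in any dimension*. Wavelets need $M^{d-1}$ coefficients in the same block. The two counts agree exactly when $d=2$.

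The closest analyses of block coders that we know are those of Mallat and Falzon [6], who start from an observed decay of the sorted coefficients, and of Bruckstein, Elad, and Kimmel [7], who optimize the number of blocks in a second-order image model. Neither derives an approximation rate from the geometry of edges. Curvelets, shearlets, and surflets [8], [5], [9] exploit that geometry through purpose-built directional elements. We show that the ordinary separable DCT already exploits it, and we find how far.

Several ingredients are borrowed. Straightening an edge in each square is the idea of wedgelets [10]. Windows whose diameter is the square root of the wavelength occur in wave atoms [11]. Our half-space estimate is a uniform version of familiar bounds for Fourier transforms of polyhedra [12]. Addressing connected clusters and pruning by a Lagrangian criterion come from [13] and [14].

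Section II estimates the coefficients of a flat edge. Section III constructs a coder for curved edges, and Section IV gives lower bounds. Section V treats bounded variation and the PSM. Section VI discusses the scope of the results. We use the following conventions.

- Distortion is the squared $L^2$ error on $[0,1]^d$. Logarithms are in base 2, and $\mathbb N$ contains $0$.
- Positive constants $c,C$ depend only on the dimension and the model. We write $a\asymp b$ for $cb\le a\le Cb$. The budgets $N$ and $R$ are assumed large.
- The block size and the quantizer step are known to the decoder.

## II. Block Transforms and Flat Edges

### A. Bases and Symbols

Divide $[0,1]^d$ into $M^d$ blocks $B=x_B+[0,h]^d$, where $h=1/M$. For $k\in\mathbb N^d$, let $\phi_k$ be the $L^2$-normalized function proportional to $\prod_i\cos(\pi k_ix_i)$ on $[0,1]^d$ and zero elsewhere. The *block DCT basis* and the coefficients of $f$ are
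$$\phi_{B,k}(x)=h^{-d/2}\phi_k\big((x-x_B)/h\big),\qquad c_{B,k}=\langle f,\phi_{B,k}\rangle .$$
The index $k=0$ is called DC, and the others AC.

A *row* consists of $M$ blocks that differ only in the coordinate $x_1$. Blocks are scanned row by row, and $B^-$ is the predecessor of $B$. The *symbols* of an expansion $\sum a_{B,k}\phi_{B,k}$ are its AC coefficients and the differences $a_{B,0}-a_{B^-,0}$, the first DC coefficient being predicted by zero.

Let $e_N(f,M)$ be the infimum of the squared error over expansions with at most $N$ nonzero symbols. Define $e^0_N(f,M)$ in the same way without prediction. Then $e_{2N}\le e_N^0$.

A *block DCT coder* is any coder that outputs such an expansion and spends at least one bit per nonzero symbol. The sign bits of baseline JPEG already meet this requirement. Whatever its quantizer, such a coder has $D\ge e_R(f,M)$.

For periodic functions we also use the *lapped* basis [15], [16]. It is obtained by scaling, translating, and periodizing
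$$\phi_k(x)=\prod_i\sqrt2\,w(x_i)\cos\big(\pi(k_i+\tfrac12)x_i\big),$$
where $w(s)=\sin(\frac\pi2(s+\frac12))$ on $[-\frac12,\frac32]$ and $w=0$ elsewhere. This basis is orthonormal. The integer translates of $w(s)\cos(\pi s/2)$ sum to a constant. Thus, in both bases, $\int\phi_k=0$ for $k\ne0$.

### B. The Coefficients of a Half-Space

A lattice set is *connected* if any two of its points are joined within it by unit steps. Put
$$\lambda(t)=(\log(2/t))^{d-1}\ \text{ for the DCT},\qquad\lambda(t)=1\ \text{ for the lapped basis}.$$

*Proposition 1:* Let $H$ be a half-space, $\gamma_k=\int_H\phi_k$, and $0<t\le1$. There is a connected set $\Gamma_t\subset\mathbb N^d$ containing $0$ such that
$$\#\Gamma_t\le C\lambda(t)/t,\qquad\sum_{k\notin\Gamma_t}\gamma_k^2\le Ct\lambda(t).\tag{1}$$
Moreover,
$$\sum_k\log^+(4|\gamma_k|/t)\le C\lambda(t)/t.\tag{2}$$
The constants do not depend on $H$.

*Proof:* Let $p(y)=\prod_i(1+|y_i|)^{-1}$. The hyperbolic cross $X_t=\{y\in\mathbb Z^d:p(y)\ge t\}$ is connected and has at most $Ct^{-1}(\log(2/t))^{d-1}$ points. Dyadic summation gives
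$$\sum_{y\notin X_t}p(y)^2\le Ct(\log(2/t))^{d-1}.\tag{3}$$

Write $\bar j=(|j_1|,\dots,|j_d|)$. In both cases we shall find a function $W$ on $\mathbb Z^d$ with
$$|\gamma_k|\le C\sum_{\bar j=k}W(j).\tag{4}$$
It then suffices to find a set containing $0$ that satisfies (1) for $W$ and is connected by steps of bounded length. Filling in the steps of a spanning tree enlarges the set by a bounded factor, and the map $j\mapsto\bar j$ preserves connectedness.

*Case 1: The DCT.* For $\nu\in\mathbb R^d$, define
$$F_\nu(\xi)=\sup_{b\in\mathbb R}\Big|\int_{[0,1]^d}1_{\{\nu\cdot x<b\}}e^{-i\xi\cdot x}\,dx\Big|.$$
Order the coordinates so that $|\nu_1|\le\dots\le|\nu_d|$. We claim that
$$F_\nu(\xi)\le C\sum_Ap(A\xi),\tag{5}$$
where $A$ runs over at most $2^d$ upper triangular matrices with unit diagonal and entries bounded by $C$.

This is clear if $\nu=0$. Taking complements gives $F_\nu\le2F_{-\nu}$, so we may otherwise assume $\nu_d>0$. Primes denote the first $d-1$ coordinates. Put $a=\nu'/\nu_d$, whose entries are bounded by one, and $g(x')=b/\nu_d-a\cdot x'$.

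Integrating first in $x'$ gives $F_\nu(\xi)\le F_{\nu'}(\xi')$. Integrating first in $x_d$ produces the factor
$$\frac1{i\xi_d}\Big(1_{\{g>0\}}-e^{-i\xi_dg}1_{\{0<g\le1\}}-e^{-i\xi_d}1_{\{g>1\}}\Big).$$
The sets $\{g>0\}$ and $\{g>1\}$ are half-spaces with normal $\nu'$. Adding the two resulting estimates, we obtain
$$(1+|\xi_d|)F_\nu(\xi)\le3F_{\nu'}(\xi')+2F_{\nu'}(\xi'-\xi_da).$$
Induction on $d$, starting from $F\le1$ in dimension zero, proves (5).

Expanding the cosines into exponentials gives (4) with $W(j)=\sum_Ap(Aj)$. By back substitution, the coordinatewise integer part $T_A(j)=\lfloor Aj\rfloor$ is a bijection of $\mathbb Z^d$ fixing $0$. Since $A^{-1}$ is bounded, $T_A^{-1}$ sends neighbors to points at bounded distance. Also $p(Aj)\le2^dp(T_Aj)$. By (3), the set $\bigcup_AT_A^{-1}(X_t)$ has the required properties.

*Case 2: The lapped basis.* We may assume that $H=\{\nu\cdot x<b\}$, that $|\nu|_\infty=1$, and that $\partial H$ meets the support of the window. On this support $|\nu\cdot x-b|\le2d$. Hence $1_H$ agrees there with a square wave
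$$\sum_{n\in\mathbb Z}s_ne^{i\pi n\nu\cdot x/(2d)},\qquad|s_n|\le C/(1+|n|),$$
which converges in $L^2$.

Put $z_n=\lfloor n\nu/(2d)\rfloor$. Consecutive points $z_n$ are at bounded distance, and each lattice point occurs at most $2d$ times. Since $|\hat w(\xi)|\le C(1+|\xi|)^{-2}$, inequality (4) holds with
$$W(j)=\sum_{y\in\mathbb Z^d}p(y)^2\sum_n\frac{1_{\{j=y+z_n\}}}{1+|n|}.$$

Retain the points $y+z_n$ for which $1+|n|\le p(y)^{3/2}/t$. They number at most $2t^{-1}\sum_yp(y)^{3/2}\le C/t$. They form discrete line segments attached to the cross $X_{t^{2/3}}$, so they are connected by bounded steps. For each $y$, the discarded terms have $\ell^2$ norm at most
$$Cp(y)^2\big(t/p(y)^{3/2}\big)^{1/2}=Ct^{1/2}p(y)^{5/4}.$$
This is summable in $y$, and the triangle inequality proves (1).

Finally, (1) implies $\#\{k:|\gamma_k|>s\}\le C\lambda(s)/s$ for $s\le1$. For $s>1$, Bessel's inequality bounds this count by $C/s^2$. Summing over $s=2^mt/4$, $m\ge0$, gives (2). □

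## III. From Flat Edges to Rate-Distortion Estimates

### A. The Model and Its Benchmarks

Fix $K\ge7$. Let $\mathcal C$ consist of the functions
$$f=f_11_{\{\Phi<0\}}+f_21_{\{\Phi\ge0\}},$$
where $f_1,f_2$ are 1-Lipschitz and bounded by one, and $\Phi\in C^2(\mathbb R^d)$ satisfies
$$\|\nabla^2\Phi\|\le K,\qquad|\nabla\Phi|\ge1\ \text{ on }\{\Phi=0\}.$$
Let $\mathcal C_{\rm per}$ be the subclass in which $f_1,f_2,\Phi$ are $\mathbb Z^d$-periodic.

Within a fixed distance of any of its points, the edge $\{\Phi=0\}$ lies in a Lipschitz graph with a uniform constant. It therefore meets at most $CM^{d-1}$ blocks, or doubled blocks.

We recall two standard benchmarks, valid for both classes. First, the classes contain all signed sums of $M^d$ disjoint Lipschitz bumps of height $ch$. The Gilbert–Varshamov bound selects $2^{cM^d}$ of these sums at mutual distance at least $ch$. Hence *every* coder using at most $R$ bits has worst-case distortion
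$$D\ge cR^{-2/d}.\tag{6}$$

Second, for $d\ge2$, the worst-case $N$-term error in a compactly supported isotropic tensor-product wavelet basis is at least
$$cN^{-1/(d-1)}\tag{7}$$
(see [5]). Indeed, take $f=1_{\{\Phi<0\}}$ with $\Phi=\sin(2\pi(x_1-b))/(2\pi)$. For a given fine level $j$, choose $b$ so that a wavelet in $x_1$ has a maximal coefficient on the jump at $b$. Its products with scaling functions in the other variables give $c2^{j(d-1)}$ coefficients of size $c2^{-jd/2}$. Taking $2^{j(d-1)}$ to be a large multiple of $N$ gives (7).

### B. A Coder With Connected Addresses

Explicit addresses would cost a logarithmic number of bits per coefficient, as in [1, Section III]. Proposition 1 lets us avoid this cost. Given $M$ and a step $\delta$, we encode each block in three steps.

*Step 1: Selection.* Among finite connected sets $\Gamma\subset\mathbb N^d$ containing $0$, choose a minimizer $\Gamma_B$ of
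$$\#\Gamma+\delta^{-2}\sum_{k\notin\Gamma}c_{B,k}^2.$$
A minimizer exists because there are finitely many candidates of each size. Denote the minimum by $J_B$.

*Step 2: Addressing.* Describe $\Gamma_B$ by a depth-first walk along a spanning tree, followed by an end symbol. This takes $O(\#\Gamma_B)$ bits.

*Step 3: Quantization.* For $k\in\Gamma_B$, round $c_{B,k}/\delta$ to an integer. Send the AC integers, and the difference between the present and preceding DC integers. Use a prefix code with $O(\log(2+|n|))$ bits for the integer $n$.

The encoder is given no information about the edge.

*Proposition 2:* For every large budget $R$, one can choose $M$ and $\delta$, independently of $f$, so that the coder uses at most $R$ bits and satisfies
$$D\le CR^{-2/d}(\log R)^{4(d-1)/d}\qquad(\text{DCT},\ f\in\mathcal C),\tag{8}$$
$$D\le CR^{-2/d}\qquad(\text{lapped basis},\ f\in\mathcal C_{\rm per}).\tag{9}$$
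For $d\ge2$, (8) also holds without DC prediction.

*Proof:* Let $M\ge2$, and set
$$\Lambda=\lambda(h),\qquad t=h/\Lambda,\qquad\delta=h^{d/2}t.$$
Then $\lambda(t)\le C\Lambda$. Let $B^*$ be the closed cube supporting the functions $\phi_{B,k}$. Call $B$ an *edge block* if $B^*$ contains a zero $x_0$ of $\Phi$.

For a block that is not an edge block, $f$ equals a constant plus a remainder $\rho_B$ on $B^*$, with $\|\rho_B\|^2\le Ch^{d+2}$.

For an edge block, let $H=\{x:\nabla\Phi(x_0)\cdot(x-x_0)<0\}$. By Taylor's formula, $H$ and $\{\Phi<0\}$ differ in $B^*$ only within distance $Ch^2$ of $\partial H$. Thus, on $B^*$,
$$f=f_2(x_0)+\big(f_1(x_0)-f_2(x_0)\big)1_H+\rho_B,\qquad\|\rho_B\|^2\le Ch^{d+1}.$$
Summing over both kinds of block gives
$$\delta^{-2}\sum_B\|\rho_B\|^2\le Ch^2/\delta^2=CM^d\Lambda^2.\tag{10}$$

In Step 1, compare with $\Gamma_t$ for edge blocks and with $\{0\}$ for the others. Constants have no AC coefficients. Therefore (1), (10), and Bessel's inequality give
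$$\sum_BJ_B\le C\big(M^d+M^{d-1}\lambda(t)/t+M^d\Lambda^2\big)\le CM^d\Lambda^2.$$
This bounds the addressing bits. It also gives $D\le\delta^2\sum_BJ_B\le Ch^2$.

For the AC values, use
$$\log^+|a+b|\le\log^+|2a|+4b^2.$$
Apply it with $a$ the half-space contribution to $c_{B,k}/\delta$, so that $|a|\le2|\gamma_k|/t$, and with $b$ the contribution of $\rho_B$. By (2) and (10), the AC values take at most $CM^d\Lambda^2$ bits.

If $B^-$ and $B$ lie in the same row and neither is an edge block, their DC coefficients differ by at most $Ch^{d/2+1}=C\Lambda\delta$. The difference then takes $O(\Lambda)$ bits. The other $O(M^{d-1})$ differences take $O(\log M)$ bits each. Without prediction, every DC coefficient takes $O(\log M)$ bits, which is $O(\Lambda^2)$ for the DCT when $d\ge2$.

In all cases the total is at most $CM^d\Lambda^2$ bits, and $D\le CM^{-2}$. Choosing the largest $M$ allowed by the budget proves the result. □

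By (6), the DCT coder has the optimal exponent, and the lapped coder is optimal up to a constant. By (7), both improve on isotropic wavelets by a power of $R$ when $d\ge3$, even if wavelet addresses are supplied free of charge.

## IV. Limits of Block DCT Coding

### A. The Exponent

The bound (6) comes from the Lipschitz pieces, so one might hope for a better exponent when the pieces are smoother. The curvature of the edge rules this out.

*Proposition 3:* Let $d\ge2$, and let $\eta>0$ be a sufficiently small constant depending on $d$. The function
$$f=1_{\{x_d<g(x')\}},\qquad g(x')=2^{-1/2}+\eta|x'|^2,$$
satisfies $e_N(f,M)\ge cN^{-2/d}$ for every $M$.

*Proof:* We first show that
$$G=\{x'\in[0,1]^{d-1}:\operatorname{dist}(Mg(x'),\mathbb Z)>2d\eta\}$$
has measure at least $1/4$. For $M<64d$, the irrationality of $2^{-1/2}$ makes $G$ the whole cube once $\eta$ is small.

For $M\ge64d$, let $x_1$ run over $[1/2,1]$ with the other coordinates fixed. The function $Mg$ has derivative at least $\eta M$, and it comes within $2d\eta$ of at most $\eta M+2$ integers. The excluded length is at most $4d\eta+8d/M\le1/4$. This proves the assertion.

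Over the base $B'$ of a column of blocks, $Mg$ varies by less than $2d\eta$. If $B'$ meets $G$, the graph of $g$ over $B'$ therefore stays in a single block $B$. Call this block good, and let $u(x')$ be the fractional part of $Mg(x')$. For $k_d\ge1$,
$$c_{B,k}=\frac{\sqrt{2h}}{\pi k_d}\int_{B'}\sin(\pi k_du(x'))\,\phi_{B',k'}(x')\,dx'.\tag{11}$$
We shall use the elementary inequality
$$|\sin\pi u|\le|\sin\pi nu|+|\sin\pi(n+1)u|.\tag{12}$$
Parseval's identity in $k'$, together with (12) on $G$, gives for every integer $\kappa\ge1$
$$\sum_{B\ \rm good}\ \sum_{k:\,k_d\ge\kappa}c_{B,k}^2\ge ch/\kappa.\tag{13}$$

The integral in (11) splits into products of one-dimensional oscillatory integrals. Their phases have second derivative $\pm2\pi\eta k_dM$. By the second-derivative van der Corput estimate [17, Ch. VIII], each is bounded by $C\min(h,(h/k_d)^{1/2})$. Hence every term in (13) is at most
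$$Ch\kappa^{-2}\min(h,1/\kappa)^{d-1}.$$
Take $\kappa=\lceil C_1\min(Nh^{d-1},N^{1/d})\rceil$ with $C_1$ large. Any $N$ terms then sum to at most half the right side of (13). Thus $e_N(f,M)\ge ch/\kappa$.

If $M^{d-1}\le4N/\eta$, the rounding in $\kappa$ affects only the constant, and
$$e_N(f,M)\ge c\max\big(h^{2-d}/N,\ hN^{-1/d}\big)\ge cN^{-2/d}.$$
For the last inequality, use the first entry when $h\le N^{-1/d}$ and the second otherwise.

If $M^{d-1}>4N/\eta$, the rows containing a nonzero symbol have total measure at most $\eta/4$. On each remaining row the approximation is constant. However, the lines parallel to the $x_1$ axis on which $f$ takes each of the values $0$ and $1$ over a length at least $1/4$ fill a set of measure $\eta/2$. In this case $e_N(f,M)\ge c$. □

### B. The Logarithmic Factor in the Plane

We first record what DC prediction can do for a ramp. Let $d=2$, and suppose that $f(x_1,x_2)-x_1$ is nondecreasing in $x_1$. Then
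$$e_N(f,M)\ge c\min(1,M/N)^2\qquad\text{if }M^2\ge4N.\tag{14}$$
Indeed, at least half the rows contain at most $n=2N/M\le M/2$ nonzero symbols. In such a row, the blocks without nonzero symbols form at most $n+1$ runs, of total length at least $1/2$. The approximation is constant on each run, and a run of length $\ell$ contributes at least $h\ell^3/12$ to the error. By convexity, the row contributes at least $ch/(n+1)^2$. Summing over rows gives (14).

*Proposition 4:* For $d=2$, the image $f=x_1+1_{\{x_2<x_1\}}$ satisfies
$$e_N(f,M)\ge c(\log N)^2/N\qquad\text{for every }M.$$
Consequently, the best worst-case distortion of block DCT coders on $\mathcal C$ has exact order $(\log R)^2/R$.

*Proof:* If $M>N^{3/4}$, then (14) gives the stronger bound $cN^{-1/2}$. Suppose that $M\le N^{3/4}$, and put $m=N/M\ge N^{1/4}$.

The ramp contributes only to coefficients with $k_2=0$. In each of the $M$ diagonal blocks, direct integration gives
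$$c_{B,k}=\frac{4h}{\pi^2(k_2^2-k_1^2)}\qquad(k_1,k_2\ge1,\ \ k_1+k_2\text{ odd}).\tag{15}$$
The indices with $0<k_2^2-k_1^2\le T$ correspond to pairs of positive odd integers $a<b$ with $ab\le T$. For large $T$, there are at least $cT\log T$ such pairs.

Take $T=C_1m/\log m$ with $C_1$ large. At least $2N$ AC coefficients then have magnitude at least $ch/T$, and at least $N$ of them are discarded. The error is therefore at least
$$cNh^2/T^2\ge c(\log m)^2/N\ge c(\log N)^2/N.$$
Since $f/2\in\mathcal C$, the last assertion follows from (8). □

## V. Two Models on Which Block Coders Lie in Between

### A. Images of Bounded Variation

Let $d=2$, and let $\mathcal U$ be the set of functions bounded by one and of total variation at most one. Haar wavelets achieve squared error $O(N^{-1})$ on this class [4].

*Proposition 5:* We have
$$\sup_{f\in\mathcal U}\inf_Me_N^0(f,M)\asymp N^{-2/3},\qquad\sup_{f\in\mathcal U}\inf_Me_N(f,M)\asymp N^{-3/4}.$$
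The upper bounds hold with $M$ depending only on $N$.

*Proof:* We begin with the upper bounds. Let $V_B$ be the variation of $f$ in the open block $B$, so that $\sum V_B\le1$. Then
$$\sum_{k\ne0}c_{B,k}^2\le CV_B^2,\qquad\sum_{|k|_\infty\ge n}c_{B,k}^2\le ChV_B/n.\tag{16}$$
The first inequality is the planar Sobolev–Poincaré inequality. For the second, extend $f|_B$ evenly and periodically. Translating the extension by $s$ along an axis changes it by at most $CsV_B$ in squared $L^2$ norm over a period. Now average over $0<s<2h/n$ and apply Parseval's identity.

Fix $\varepsilon\le h$. In blocks with $V_B>\varepsilon$, keep the AC coefficients with $|k|_\infty<\lceil h/\varepsilon\rceil$. In the other blocks keep none. By (16), the AC error is at most $C\varepsilon$. The number of AC symbols is at most $4M^{-2}\varepsilon^{-3}$.

Without prediction, keep all $M^2$ DC coefficients. The choice $M=\lceil\varepsilon^{-3/4}\rceil$ gives $N\le C\varepsilon^{-3/2}$.

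With prediction, note that the sequence of block means has total variation at most $3M+1$. Differences within rows contribute at most $M$, changes of row at most $2M$, and the first value at most one. Update the reconstructed mean only when it differs from the true mean by more than $\sqrt\varepsilon$, and then set it equal to the true mean. This takes at most $4M/\sqrt\varepsilon$ symbols and adds at most $\varepsilon$ to the error. The choice $M=\lceil\varepsilon^{-5/6}\rceil$ gives $N\le C\varepsilon^{-4/3}$.

For the lower bounds, we need one image that defeats all block sizes. Let $\varepsilon=m^{-2}$, with $m$ an integer. Place a square $S$ of side $\varepsilon$ at the center of each cell of an $m\times m$ grid, and put
$$v=\sum_S\pm1_S,\qquad f=x_1+v.$$
Then $\|v\|_2^2=\|v\|_1=\varepsilon$, and $f/5\in\mathcal U$.

Let $b_{B,k}$ denote the coefficients of $v$. Each square contributes at most $2M\varepsilon^2$ to any of them. If $M\ge m$, a block meets at most four squares, so $b_{B,k}^2\le64M^2\varepsilon^4$.

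If $M<m$, a block meets at most $(3hm)^2$ squares. With independent uniform signs, it follows that $E\,b_{B,k}^2\le36\varepsilon^3$. Since $E\,b^4\le3(E\,b^2)^2$ for sums with random signs, Parseval's identity gives
$$E\sum_{M<m}\sum_{B,k}b_{B,k}^4\le108\,m\varepsilon^4=108\,\varepsilon^{7/2}.$$
Fix signs for which the sum is at most this value. For every $M$, any $N$ coefficients of $v$ now carry energy at most
$$\varepsilon\max\Big(64NM^2\varepsilon^3,\ (108N\varepsilon^{3/2})^{1/2}\Big).\tag{17}$$

Let $P$ be the projection onto the indices with $k_2=0$, that is, vertical averaging within blocks. A vertical segment of length $h$ meets the squares in total length at most $(2+hm)\varepsilon$. Therefore
$$\|Pv\|_2^2\le\|Pv\|_\infty\|v\|_1\le(2M+m)\varepsilon^2.\tag{18}$$

Choose $m$ so that $\varepsilon$ is within a factor two of $c_0N^{-2/3}$ without prediction, or of $c_0N^{-3/4}$ with prediction. Here $c_0$ is a small constant. Put $M_*=(256N\varepsilon^3)^{-1/2}$.

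If $M\le M_*$, both (17) and (18) are at most $\varepsilon/4$. The coefficients of $f$ and $v$ agree when $k_2\ge1$. Hence the error is at least $\varepsilon/2$, however the DC coefficients are coded.

If $M>M_*$, we claim that the error for the ramp $x_1$ alone is at least $4\varepsilon$. Without prediction, $M^2\ge2N$, so the approximation vanishes on half the image and the error is at least a constant. With prediction, (14) applies and gives at least
$$c(M_*/N)^2\ge c\,c_0^{-3}N^{-3/4}\ge4\varepsilon$$
for small $c_0$. Since $\|v\|_2=\sqrt\varepsilon$, the triangle inequality leaves an error of at least $\varepsilon$ for $f$. □

*Remark 6:* Fixing the block size in pixels corresponds to allowing only $|k|_\infty<n$, with $n$ fixed. For $d=2$, the best worst-case error with prediction then has order $N^{-2/3}$ on both $\mathcal U$ and $\mathcal C$, with constants depending on $n$.

For the upper bound, note that $\mathcal C$ lies in a multiple of $\mathcal U$. By (16), discarding all AC coefficients costs $Ch$. Updating the means with tolerance $\sqrt h$ takes $CM^{3/2}$ symbols.

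For the lower bound, use the image of Proposition 4. The terms of (15) with $k_2=k_1+1$ leave an error of at least $ch/n$, which suffices when $M\le N^{2/3}$. For larger $M$, apply (14).

### B. The Piecewise-Smooth Process

In the PSM of [1], a Poisson process cuts $[0,1]$ into intervals. These carry independent copies of a bounded, centered, stationary process with autocorrelation $\mathcal R\in C^{2r}$, where $r\ge1$.

*Proposition 7:* If $\mathcal R$ is not constant, then
$$\inf_ME\,e_N(f,M)\asymp\inf_ME\,e^0_N(f,M)\asymp N^{-2}.$$

*Proof:* Write $f=s+v$, where the step function $s$ collects the $L$ jumps $\Delta_i$, and $v\in H^1$. Conditionally on the jump locations, $E\Delta_i^2=2\mathcal R(0)$ and $E\|v'\|^2=-\mathcal R''(0)>0$. A jump at relative position $u$ in a block has AC coefficients of magnitude
$$|\Delta_i|\sqrt{2h}\,|\sin\pi ku|/(\pi k).\tag{19}$$
The coefficients of $v$ with $k\ge n$ have total energy at most $h^2\|v'\|^2/(\pi n)^2$.

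For the upper bound, take $M=\lfloor N/2\rfloor$ and keep all DC coefficients. In each block containing a jump, also keep the first $\lfloor N/(2L)\rfloor$ AC coefficients. The error is at most
$$Ch^2\|v'\|^2+C\frac{hL}N\Big(\sum_i|\Delta_i|\Big)^2.$$
Its expectation is $O(N^{-2})$, because $EL^3<\infty$.

For the lower bound it suffices to treat $e_N$. Put $n=C_1N$, with an integer $C_1$ to be chosen.

Suppose first that $M\le n$. With probability independent of $M$, there is exactly one jump and it lies in the middle half of its block. By (12) and (19), at least $4N$ coefficients of $s$ with $N\le k<9N$ then have squared magnitude at least $c\Delta_1^2h/N^2$. Hence, on this event,
$$e_N(f,M)\ge c\Delta_1^2h/N-Ch^2\|v'\|^2/N^2.$$
Taking expectations gives $E\,e_N\ge ch/N\ge cN^{-2}$.

Suppose next that $M>n$, and condition on $L=0$. Divide $[0,1]$ into $n$ equal cells. The approximation is constant on all but at most $2N$ of them. For $x$ in a cell $I$, put
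$$Z_n(x)=n^3\inf_a\int_I|f-a|^2.$$
At every point of differentiability, $Z_n(x)\to f'(x)^2/12$. For any $\tau>0$,
$$e_N(f,M)\ge n^{-2}\tau\big(|\{Z_n>\tau\}|-2/C_1\big).$$
Choose $\tau$ so that $q=E|\{f'^2>12\tau\}|$ is positive, and then take $C_1\ge4/q$. Fatou's lemma gives $E\,e_N\ge cN^{-2}$. □

The approximations in Propositions 5 and 7 use bounded coefficients and indices polynomial in $N$. Quantizing with step $N^{-3}$ before DC differencing, and sending explicit addresses, takes $O(N\log N)$ bits. The same exponents therefore hold in terms of $R$, up to logarithmic factors.

## VI. Interpretation, Limitations, and Conclusion

For planar images with smooth edges, both extrapolations considered in [1] are suboptimal. Blocks fixed in the scene give the exponent $1/2$, and blocks fixed in pixels give $2/3$. The exponent $1$ is reached when the number of blocks and the number of frequencies in a block grow together. Proposition 2 uses $M$ blocks per direction and, up to logarithms, $M$ frequencies per direction in each. This suggests a block side near the square root of the image side, both measured in pixels.

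The remaining factor $(\log R)^2$ is not an addressing cost, since Proposition 4 counts only symbols. It comes from the block boundaries, which cut the edge and spread its spectrum into the hyperbolic tails (15). Overlapping windows suppress these tails, as (9) shows.

The results have several limitations.

- We use continuous cosine bases and do not estimate the constants, so the comparisons are asymptotic. We also make no claim about the cost of computing the minimizer in Step 1.
- The lower bounds assume one block size, prediction from the preceding DC coefficient only, and at least one bit per nonzero symbol. They do not cover variable block sizes, directional prediction, or arbitrary joint entropy coding.
- We have not shown that the logarithmic power in (8) is sharp for $d\ge3$.
- Optimality among all coders refers to Lipschitz pieces. For $C^2$ pieces in dimensions two and three, curvelets and shearlets achieve better exponents [8], [5], and Proposition 3 shows that the block DCT cannot follow them.

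Within this model, wavelets keep a real advantage on one-dimensional signals that are very smooth between jumps, and on images with small scattered features. On smooth edges their advantage over the block DCT is only logarithmic in the plane, and it is reversed in higher dimensions.
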